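\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Speed-Gradient Stabilization\\ of the Brockett Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik and Fradkov showed that a Speed-Gradient feedback of arbitrarily small magnitude steers the Brockett
integrator to the origin from every point off the $x_3$-axis, the control being continuous in time until the origin is
reached. A short elementary proof of this result is given. It rests on one algebraic identity and on the smoothness of
the closed-loop equations, in cylindrical coordinates, at the nonzero points of the axis. The proof also covers initial
points on the axis and gives, for all absolutely continuous solutions, exponential decay with a rate that is uniform on
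bounded sets of initial points. The general convergence theorem used in the original proof is not needed. It is shown to
fail as stated, and is proved under one more assumption, which is automatic when the system and the goal function are
time-invariant.
\end{abstract}

\section{Introduction}

The system
\begin{equation} \label{BI}
  \dot x_1 = u_1, \quad \dot x_2 = u_2, \quad \dot x_3 = x_1 u_2 - x_2 u_1,
\end{equation}
known as the Brockett integrator, is controllable, yet no smooth feedback $u(x)$ makes its origin asymptotically stable
\cite{Brockett}. The obstruction persists for discontinuous feedback if solutions are taken in the sense of Filippov
\cite{Ryan}.

Many ways around it are known. They include singular changes of variables \cite{Astolfi}, sliding modes \cite{Bloch},
switching logic \cite{Morse} and oscillating controls \cite{Zuyev}. Sampled feedbacks for (\ref{BI}) were obtained from
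nonsmooth control Lyapunov functions in \cite{MRS,Clarke}. For a class of control-affine systems, Rifford \cite{Rifford}
constructed stabilizing feedbacks whose singular set repels absolutely continuous solutions.

Dolgopolik and Fradkov \cite{DF} approached (\ref{BI}) through a nonsmooth version of the Speed-Gradient (SG) method of
\cite{F79}; see \cite{DF17,AF} for later developments of this method. Their main result is that an explicit SG feedback
with $|u| \le \gamma$, where $\gamma > 0$ is arbitrary, drives every point off the $x_3$-axis to the origin and does not
switch on the way. Their proof, the only one known to us for this feedback, has three parts. A general convergence
theorem is established first \cite[Theorem~3.1]{DF}. The speed gradient is then bounded from below by a compactness
argument for an upper semicontinuous set-valued map \cite[Proposition~4.1]{DF}. Finally, an $\varepsilon$--$\delta$
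analysis keeps the trajectories away from the discontinuities \cite[Proposition~4.2]{DF}. The existence of solutions
starting on the axis is left open \cite[Remark~5]{DF}.

Here the result is proved directly, for the same feedback. The first two parts are replaced by the one-line inequality
(\ref{Key}), and the third by two sign checks for a planar system. Initial points on the axis and an exponential estimate
come out of the same argument. The planar system itself appears in \cite[equation~(15)]{DF}. The use of polar coordinates
to remove a singularity is a familiar device in nonholonomic control (see \cite{Aicardi} and, recently,
\cite{Todorovski}), and (\ref{Key}) is a quantitative form of the control Lyapunov property shown in \cite{Clarke}.

Section~\ref{Prelim} fixes the terminology. Section~\ref{SG} deals with the general theorem of \cite{DF}. That theorem is
false as stated, so we give a counterexample and prove a corrected version. Section~\ref{Stab} contains the proof of the
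stabilization result and does not depend on Section~\ref{SG}.

\section{Preliminaries}
\label{Prelim}

We write $\mathbb{R}_+ = [0, \infty)$, and all norms are Euclidean. As in \cite{DF}, a \textit{solution} of a
differential equation is a locally absolutely continuous function that satisfies it almost everywhere. A solution $x(t)$
is called \textit{classical} if, on the set $\{ t \colon x(t) \ne 0 \}$, it is continuously differentiable and satisfies
the equation at every point. Derivatives at $t = 0$ are one-sided.

We use the basic theorem on smooth vector fields in an open set $U$: the solution from each point is unique, and it is
defined on $\mathbb{R}_+$ unless it leaves every compact subset of $U$ within a bounded time interval.

In Section~\ref{SG} only, $f'(y; h)$ denotes the \textit{Hadamard directional derivative}, that is, the limit of
$(f(y + \alpha h') - f(y)) / \alpha$ as $\alpha \downarrow 0$ and $h' \to h$.

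\section{Nonsmooth Speed-Gradient Algorithm}
\label{SG}

The general setting of \cite{DF} is the closed-loop system
\begin{equation} \label{General}
  \dot x = F(x, u, t), \quad u = \gamma \psi(x, u, t), \qquad x \in \mathbb{R}^n, \ u \in \mathbb{R}^m, \ t \ge 0,
\end{equation}
where $F$ is continuous and $\gamma > 0$. The goal function $Q(x, t) \ge 0$ is locally Lipschitz and Hadamard
directionally differentiable, and a vector function $g$ is given such that
\begin{equation} \label{Major}
  Q'(x, t; F(x, u, t), 1) \le g(x, t)^T u \quad \text{for all } x, u, t.
\end{equation}

\begin{theorem} \label{ThmGeneral}
Fix a set $C \subset \mathbb{R}^n$ and suppose that:
\begin{enumerate}
\item $\inf_{t \ge 0} Q(x, t) \to \infty$ as $|x| \to \infty$;

\item for all $\Delta, r > 0$ the function $|g|$ has a positive lower bound on the set
$\{ (x, t) \colon x \notin C, \ |x| \le r, \ Q(x, t) \ge \Delta \}$;

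\item $g^T \psi \le - \rho(|g|)$ everywhere, where $\rho \colon \mathbb{R}_+ \to \mathbb{R}_+$ is continuous and vanishes
exactly at zero;

\item either $\liminf_{y \to \infty} \rho(y) > 0$, or $g$ is bounded on $B \times \mathbb{R}_+$ for each bounded set $B$.
\end{enumerate}
Then every solution of (\ref{General}) on $\mathbb{R}_+$ that avoids $C$ is bounded, and $Q(x(t), t) \to 0$ as
$t \to \infty$.
\end{theorem}

\begin{proof}
The function $V(t) = Q(x(t), t)$ is locally absolutely continuous. By the definition of the Hadamard derivative,
$\dot V = Q'(x, t; \dot x, 1) \le - \gamma \rho(|g|)$ almost everywhere. So $V$ is nonincreasing, and $x(t)$ is bounded
by assumption~1. Since $V \ge 0$, the infimum of $\rho(|g|)$ along the solution is zero. By assumptions 3 and 4, so is
the infimum of $|g|$. Assumption~2 now gives $\lim V = \inf V = 0$.
\end{proof}

\noindent{\em Remark~1}. This is the Lyapunov argument of \cite{DF} in condensed form. Theorem~3.1 of that paper contains
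two further assumptions, which supply a solution avoiding $C$, but it lacks our assumption~4. The latter cannot be
dropped. Take $n = m = 1$, $C = \emptyset$ and
$$
  F = e^t u, \quad Q = \frac{x^2}{2}, \quad g = e^t x, \quad \psi = - \frac{g}{1 + g^4}, \quad
  \rho(y) = \frac{y^2}{1 + y^4}.
$$
Then (\ref{Major}) and assumptions 1--3 hold. The feedback is explicit, smooth and bounded, and solutions exist on
$\mathbb{R}_+$ because $|x(t)|$ does not increase. Thus all hypotheses of \cite[Theorem~3.1]{DF} are met. However,
$$
  \frac{d}{dt} x^4 = - \frac{4 \gamma e^{2t} x^4}{1 + e^{4t} x^4} \ge - 4 \gamma e^{-2t},
$$
so $x(t)^4 \ge x(0)^4 - 2 \gamma$, and $Q$ does not tend to zero if $x(0)^4 > 2 \gamma$.

\medskip

\noindent{\em Remark~2}. Assumption~4 holds for every nondecreasing $\rho$, so the application to (\ref{BI}) in
\cite{DF}, where $\rho(y) = y$, is unaffected. It also holds whenever $F$ and $Q$ do not depend on $t$. Indeed, if
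$g \ne 0$, then (\ref{Major}) with $u = - g / |g|$ gives $|g(x, t)| \le L \max_{|u| = 1} |F(x, u)|$ on any open ball where
$Q$ has Lipschitz constant $L$.

\section{Stabilization of the Brockett Integrator}
\label{Stab}

\subsection{Problem Formulation}

The task is to stabilize (\ref{BI}) subject to $|u| \le \gamma$, for a prescribed $\gamma > 0$. The goal function, which
\cite{DF} takes from \cite{Clarke}, is
$$
  Q = (\sigma - z)^2 + z^2, \qquad \text{where } \sigma = \sqrt{x_1^2 + x_2^2}, \quad z = |x_3|.
$$
It satisfies $|x|^2 / 3 \le Q \le 2 |x|^2$, since $\sigma^2 \le 2 (\sigma - z)^2 + 2 z^2$ and $\sigma z \ge 0$. Split
$\mathbb{R}^3 \setminus \{ 0 \}$ into an open set, a punctured plane and a punctured axis:
$$
  \Omega = \{ \sigma > 0, \ z > 0 \}, \quad P = \{ \sigma > 0, \ z = 0 \}, \quad C = \{ \sigma = 0, \ z > 0 \}.
$$

\subsection{Feedback Construction}

In $\Omega$ the derivative of $Q$ along (\ref{BI}) equals $g^T u$, where
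$$
  g = (\partial_1 Q - x_2 \partial_3 Q, \ \partial_2 Q + x_1 \partial_3 Q)^T
$$
is the speed gradient. With an arbitrary choice of unit vectors $v(x_3) \in \mathbb{R}^2$, the feedback of
\cite[equation~(10)]{DF} is
\begin{equation} \label{Law}
  u(x) = \begin{cases}
    - \gamma g / |g|, & x \in \Omega, \\
    - \gamma (x_1, x_2)^T / \sigma, & x \in P, \\
    \gamma v(x_3), & x \in C, \\
    0, & x = 0.
  \end{cases}
\end{equation}
Identify $\mathbb{R}^2$ with $\mathbb{C}$, write $x_1 + i x_2 = \sigma e^{i \theta}$ and $s = \sign x_3$, and put
$$
  a = \sigma - z, \quad b = \sigma (2z - \sigma), \quad D = \sqrt{a^2 + b^2}.
$$
Since $\partial_\sigma Q = 2a$ and $\sigma \partial_z Q = 2b$, in $\Omega$ we have
\begin{equation} \label{Grad}
  g = 2 (a + i s b) e^{i \theta}, \qquad |g| = 2D.
\end{equation}
The key observation is that $b = z^2 - a^2$, while $Q = z^2 + a^2$. By the Cauchy--Schwarz inequality,
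\begin{equation} \label{Key}
  Q = 2a \cdot a + 1 \cdot b \le D \sqrt{4a^2 + 1} \le D \sqrt{1 + 4Q}
\end{equation}
for all real $\sigma$ and $z$. In particular, $D > 0$ unless $\sigma = z = 0$. Hence (\ref{Law}) is well defined, is
smooth in $\Omega$, and satisfies $|u| \le \gamma$.

\subsection{Properties of the Control Law}

\begin{theorem} \label{ThmMain}
For all $\gamma > 0$ and $x(0) \in \mathbb{R}^3$ the system (\ref{BI}), (\ref{Law}) has the following properties.
\begin{enumerate}
\item With $\lambda = \gamma / \sqrt{1 + 4 Q(x(0))}$, every solution satisfies
$$
  Q(x(t)) \le Q(x(0)) e^{- 2 \lambda t}, \quad \text{and hence} \quad |x(t)| \le \sqrt{6} \, |x(0)| e^{- \lambda t}.
$$

\item There is a classical solution on $\mathbb{R}_+$. If $x_3(0) \ne 0$, it is smooth and lies in $\Omega$ for all
$t > 0$. If $x_3(0) = 0$, it moves along a straight line, reaches the origin at time $|x(0)| / \gamma$ and stays there.
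Thus it avoids $C$ for $t > 0$, and $u(x(t))$ is continuous except at the moment of arrival at the origin.

\item If $x(0) \notin C$, there is no other classical solution.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The function $V(t) = Q(x(t))$ is locally absolutely continuous. Consider a time at which $\dot V$ exists and
(\ref{BI}) holds. In $\Omega$ we have $\dot V = g^T u = - 2 \gamma D$, and at the origin $\dot V = 0$. On $C$ and on $P$
we have $\dot x_3 = 0$, and the right derivative of $\sigma$ is $\gamma$ and $- \gamma$, respectively. This gives
$\dot V = - 2 \gamma z = - 2 \gamma D$ on $C$, and $\dot V = - 2 \gamma \sigma = - 2 \gamma \sqrt{V}$ on $P$. In view of
(\ref{Key}), in all cases
$$
  \dot V \le - \frac{2 \gamma V}{\sqrt{1 + 4V}}.
$$
So $V \le V(0)$, whence $\dot V \le - 2 \lambda V$ almost everywhere, and the estimate follows.

2. If $x_3(0) = 0$, radial motion with speed $\gamma$, stopped at the origin, is a classical solution. Let
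$x_3(0) \ne 0$, fix $s = \sign x_3(0)$, and consider the system
\begin{equation} \label{Planar}
  \dot \sigma = - \gamma a / D, \qquad \dot z = - \gamma \sigma b / D.
\end{equation}
It is smooth in the whole half-plane $\{ (\sigma, z) \in \mathbb{R}^2 \colon z > 0 \}$. Let $[0, T)$ be the maximal
interval of its solution with the initial values given by $x(0)$. This solution is bounded, because
$\dot Q = - 2 \gamma D < 0$. Moreover:
\begin{itemize}
\item $\sigma > 0$ on $(0, T)$, because $\dot \sigma = \gamma > 0$ whenever $\sigma = 0$;
\item $\dot z \ge - 2 \gamma z$, because $\dot z \ge 0$ if $\sigma \ge 2z$, and
$|\dot z| \le \gamma \sigma \le 2 \gamma z$ otherwise.
\end{itemize}
Hence $z(t) \ge z(0) e^{- 2 \gamma t}$. If $T$ were finite, the solution would stay in a compact subset of the
half-plane. So $T = \infty$.

Define $\theta(t)$ by integrating $\dot \theta = - \gamma s (2z - \sigma) / D$. Here $\theta(0)$ is the polar angle of
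$(x_1(0), x_2(0))$ or, if $x(0) \in C$, that of $v(x_3(0))$. The curve $x_1 + i x_2 = \sigma e^{i \theta}$, $x_3 = s z$ is
smooth, lies in $\Omega$ for $t > 0$, and satisfies
$$
  \dot x_1 + i \dot x_2 = - \gamma \frac{a + i s b}{D} e^{i \theta}, \qquad
  x_1 \dot x_2 - x_2 \dot x_1 = \sigma^2 \dot \theta = s \dot z = \dot x_3.
$$
In $\Omega$ the first expression equals $u(x)$ by (\ref{Grad}). If $x(0) \in C$, its value at $t = 0$ is
$\gamma e^{i \theta(0)} = u(x(0))$. So this curve is the required solution.

3. For $x(0) \in \Omega$ the solution just found never leaves $\Omega$, where the feedback is smooth, so it is unique. By
part~1, no solution can leave the origin. It remains to consider $x(0) \in P$. The velocity $\dot x_3$ vanishes on $P$,
whereas in $\Omega$ its modulus $\gamma \sigma |b| / D$ tends to $\gamma \sigma^2 / \sqrt{1 + \sigma^2} > 0$ as a point of
$P$ is approached. Along a classical solution $\dot x_3$ is continuous while $x \ne 0$. Such a solution therefore stays in
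$P$ until it reaches the origin, and coincides with the radial motion.
\end{proof}

For $x(0) \notin C$, Theorem~\ref{ThmMain} contains the stabilization result of \cite{DF}, including its Proposition~4.2.
The constraint $u_1^2 + u_2^2 \le \varepsilon$ imposed there is met with $\gamma = \sqrt{\varepsilon}$. For $x(0) \in C$,
the theorem answers the existence question of \cite[Remark~5]{DF}.

\medskip

\noindent{\em Remark~3}. (i) The word ``classical'' is needed in part~3. The system (\ref{Planar}) is also smooth near
each point $(\sigma, 0)$ with $\sigma > 0$, and $\dot z > 0$ there. So an absolutely continuous solution may leave $P$ at
any moment. Part~1 applies to these solutions too.

(ii) Nothing is claimed for Filippov solutions, so there is no conflict with \cite{Ryan}. Indeed, the limiting velocities
at a point of $C$ fill a horizontal circle centred at zero, which makes that point a Filippov equilibrium.

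\section{Conclusion}

Stabilization of the Brockett integrator by the feedback of Dolgopolik and Fradkov follows from the identity
$Q = 2a^2 + b$ and two sign checks for a smooth planar system. For absolutely continuous solutions the stabilization is
global, and the decay is exponential, uniformly on bounded sets of initial points. It would be interesting to find a
similar identity for higher-dimensional nonholonomic integrators.

\end{document}
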